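# Bounds for Parallel Exploration: Retirement Curves, Rigs, and Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator with one drilling rig can summarize each cluster of targets by its *retirement curve*, the value of the cluster as a function of the payment offered for abandoning it. How much do these curves reveal when several rigs work at once? We answer this question for discounted bandit superprocesses with independent finite clusters, each taking at most one action per period. Each curve defines a random surrogate value. If the sets of clusters that can be worked together form a matroid, as with $k$ identical rigs, the optimal value is at most the expected largest total surrogate value of a feasible set. This bound extends the Whittle integral, is never weaker than the Lagrangian bound with constant multipliers, and can fail under every downward-closed constraint that is not a matroid. For matroids it is exactly the supremum of the optimal value over all clusters and discount factors with the given curves. An explicit policy earns at least $1-1/e$ of it, and no larger constant holds for all $k$. We also give a sharper integral that uses the number of targets in each cluster.

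*Subject classifications:* dynamic programming; bandit superprocesses; multiple plays; matroids.

## 1. Introduction

Brown and Smith (2013) study the exploration of an oil and gas field by a single rig. They group the targets into clusters and compute a retirement curve for each. For independent clusters, they show that a simple combination of these curves, the *Whittle integral*, bounds the optimal value from above and improves on the Lagrangian bound. When the clusters offer no choice of actions, the integral is exact, so the curves determine the value of the field.

Now suppose the operator hires more rigs, perhaps with different depth ratings. The curves were computed without reference to this possibility. Which values of the field are still consistent with them? And under which constraints on simultaneous work do they combine into a bound? These questions do not appear to have been posed. Answering them also answers, for independent clusters, Brown and Smith's closing question of whether the Whittle integral extends to several rigs.

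The difficulty is that the integral rests on a peculiarity of one rig. The times spent on different clusters add, so their discount factors multiply. With two rigs there is no such product, and index policies need not be optimal even for ordinary bandits. We replace the product by the value of a deterministic workload problem, and obtain the following results for independent clusters.

- **An upper bound.** Under any matroid constraint, a *parallel Whittle integral* bounds the optimal value (Proposition 4.3). It uses the curves and, optionally, a limit on the number of plays of each cluster. It is never weaker than the Lagrangian bound with constant multipliers (Proposition 4.4).
- **A characterization.** Among downward-closed constraints, the version that uses only the curves is valid for all clusters precisely when the constraint is a matroid (Proposition 4.5).
- **What the curves determine.** Under a matroid constraint, that version is the supremum of the optimal values consistent with the curves, as the clusters and discount factor vary. All these values are at least $1-1/e$ times the supremum, and this constant is sharp as the number of rigs grows (Propositions 5.1 and 5.2).
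- **Accuracy for small clusters.** Suppose the rigs are identical, the discount factor is $\delta$, and each cluster has at most $H$ targets and satisfies the Whittle condition. Then a simple policy earns at least $\delta^{H/2}$ times the sharper bound, however many rigs and clusters there are (Proposition 5.3).

### 1.1. Literature Review

Three lines of work are closest to ours. The first concerns superprocesses with one play per period. Whittle (1980) introduced the integral, Brown and Smith (2013) recognized it as a bound, and Hadfield-Menell and Russell (2015) used it for planning. The first two steps of our main proof adapt the Whittle–Brown–Smith argument. The convexity property of matroid workloads that completes the proof is, to our knowledge, new.

The second concerns multiple plays. For ordinary bandits, Pandelis and Teneketzis (1999) give conditions under which the index rule is optimal. Glazebrook and Wilkinson (2000) dedicate arms to machines and obtain additive guarantees at small discount rates. General upper bounds usually come from Lagrangian relaxation, with multipliers that are constant (Whittle 1988, Adelman and Mersereau 2008) or vary over time, as in fluid formulations (Bertsimas and Mišić 2016). Our bound dominates the former. We exhibit cases where it beats the latter, but do not claim that it always does. Farias and Madan (2011) and Guha and Munagala (2013) give constant-factor guarantees in finite-horizon problems for policies that never return to an arm.

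The third concerns selection with costly information. Following Weber (1992) and Kleinberg et al. (2016), Gupta et al. (2019) solve matroid selection over Markov chains using surrogate values; see also Scully and Terenin (2025). Chawla et al. (2024) extend the resulting expression to a bound for Markov decision processes, and Chawla et al. (2025) obtain a $1-1/e$ guarantee. Our formula (8) is the same expression, but it bounds a different problem. In theirs, inspections are sequential and undiscounted, and the matroid restricts one final selection. In ours, clusters advance simultaneously, the matroid applies in every period, and released capacity is reused.

Our heuristic borrows the randomized priorities of Karp et al. (1990) and Aggarwal et al. (2011) and the analysis of Devanur et al. (2013). Hathcock et al. (2024) carried those ideas to online assignment with matroids.

### 1.2. Outline

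Section 2 gives an example and §3 the model. The bounds are developed in §4, and §5 determines their accuracy by constructing policies. Section 6 returns to the example. Appendix A discusses computation.

## 2. A Motivating Example: Three Prospects and Two Rigs

A field has three independent prospects with six targets each. The targets of a prospect are all wet or all dry, with equal probability. A wet well earns 100 and a dry well loses 100. There are two rigs, each drilling one well per period, and a prospect can hold only one rig at a time.

The natural policy tests two prospects and moves to the third when a rig comes free. If both tests succeed, the third prospect waits six periods. A Lagrangian relaxation misses this delay, because it limits only the average number of rigs in use. We want a bound that accounts for such congestion while solving each prospect's dynamic program separately.

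## 3. The Parallel Exploration Problem

The clusters are indexed by $\mathcal N=\{1,\dots,N\}$. Cluster $i$ has finitely many states $x_i$ and finite, possibly empty, action sets $A_i(x_i)$. Action $a_i$ has expected reward $r_i(x_i,a_i)$, of either sign, and leads to a random state $\tilde x_i$ whose law depends only on $(x_i,a_i)$. Active clusters move independently, and inactive clusters do not move.

In each period the decision maker (DM) chooses a set $S\in\mathcal I$ and one action for each cluster in $S$. The family $\mathcal I$ of *feasible* sets is closed under taking subsets and contains every singleton. The discount factor is $\delta\in(0,1)$, and the optimal value satisfies

$$V(\mathbf x)=\max_{S\in\mathcal I,\ (a_i)_{i\in S}}\Big\{\sum_{i\in S}r_i(x_i,a_i)+\delta\,\mathbb E V(\tilde{\mathbf x})\Big\}.\tag{1}$$

The DM can wait or quit by choosing $S=\emptyset$.

Except in §4.5, we assume that $\mathcal I$ is a *matroid*: if $I,J\in\mathcal I$ and $|I|<|J|$, then $I+j\in\mathcal I$ for some $j\in J\setminus I$. Here $I+j$ means $I\cup\{j\}$. With $k$ identical rigs, $\mathcal I=\{S:|S|\le k\}$. We also get a matroid if each rig can reach only some clusters, or if disjoint regions have their own limits on activity.

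The rank $\operatorname{rk}(C)$ is the size of a largest feasible subset of $C$. It is nondecreasing and submodular. The *span* of $C$ is $\{i:\operatorname{rk}(C+i)=\operatorname{rk}(C)\}$. It grows with $C$ and has the same rank as $C$. For a vector $\mathbf z$ we write $z(C)=\sum_{i\in C}z_i$.

A *lifetime* for $\mathbf x$ is a vector $\mathbf h\in\{0,1,\dots,\infty\}^N$ such that cluster $i$ can be played at most $h_i$ times from state $x_i$. In drilling problems, $h_i$ can be the number of undrilled targets. The choice $h_i=\infty$ is always allowed.

## 4. Whittle Integrals with Several Rigs

### 4.1. Definitions and Basic Results

The retirement curve of cluster $i$ is defined for $m\ge0$ by

$$\phi_i(x_i,m)=\max\Big\{m,\ \max_{a_i\in A_i(x_i)}\big[r_i(x_i,a_i)+\delta\,\mathbb E\phi_i(\tilde x_i,m)\big]\Big\}.\tag{2}$$

Let $\eta(n)=1-\delta^n$, with $\eta(\infty)=1$. Note that $\eta(n+1)=1-\delta+\delta\eta(n)$.

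For a deterministic stationary policy $\pi$ in (2), let $\tau_\pi$ be its retirement time, $R_\pi$ its expected discounted reward before retirement, and $y_\pi=\mathbb E\eta(\tau_\pi)$. There are finitely many such policies, and

$$\phi_i(x_i,m)-m=\max_\pi\,(R_\pi-my_\pi).\tag{3}$$

Let $p_i(x_i,m)=1-\phi_i'(x_i,m)$, where the prime denotes the right derivative in $m$. By (3), $p_i(x_i,\cdot)$ is a nonincreasing, right-continuous step function with values in $[0,\eta(h_i)]$. It vanishes from the Gittins index onward, that is, from the smallest $m\ge0$ with $\phi_i(x_i,m)=m$.

We may therefore define independent *surrogate values* $W_i\ge0$ by $\mathbb P(W_i>m)=p_i(x_i,m)$. They satisfy

$$\phi_i(x_i,m)-m=\int_m^\infty p_i(x_i,u)\,du=\mathbb E(W_i-m)^+.\tag{4}$$

In this notation, the one-rig Whittle integral with zero retirement value is

$$\int_0^\infty\Big(1-\prod_i\big(1-p_i(x_i,m)\big)\Big)dm=\mathbb E\max_iW_i.$$

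### 4.2. A Deterministic Workload Problem

Suppose cluster $i$ holds $\tau_i\in\{0,1,\dots,\infty\}$ periods of work. For integers $T\ge0$, define

$$\rho_T(\boldsymbol\tau)=\min_{C\subseteq\mathcal N}\{T\operatorname{rk}(C)+\tau(\mathcal N\setminus C)\},\qquad g(\boldsymbol\tau)=(1-\delta)^2\sum_{T\ge1}\delta^{T-1}\rho_T(\boldsymbol\tau).\tag{5}$$

By the matroid union theorem (see Schrijver 2003), $\rho_T$ is the most work that can be done in $T$ periods, so $g$ measures discounted rig use. Our proofs need only the formula. With $k$ identical rigs,

$$\rho_T(\boldsymbol\tau)=\min\Big\{kT,\sum_i\min(\tau_i,T)\Big\}.$$

We will also use the identity

$$(1-\delta)^2\sum_{T\ge1}\delta^{T-1}\min(T,n)=\eta(n),\qquad n\in\{0,1,\dots,\infty\}.\tag{6}$$

**Lemma 4.1 (Properties of Workloads).**

1. *$g$ is nonnegative, nondecreasing, and submodular.*
2. *If the support of $\boldsymbol\tau$ is feasible, then $g(\boldsymbol\tau)=\sum_i\eta(\tau_i)$.*
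3. *If $S$ is feasible, then $g(\boldsymbol\tau+\mathbf 1_S)\ge(1-\delta)|S|+\delta g(\boldsymbol\tau)$.*
4. *With the other coordinates fixed, $g$ is a convex function of $\eta(\tau_i)$.*

With one rig, $g$ is affine in $\eta(\tau_i)$, which is the source of Whittle's product formula. Part 4 says that with several rigs the departure from linearity always has the same sign.

*Proof.* (1) Nonnegativity and monotonicity are clear. Let $C$ and $D$ attain $\rho_T(\boldsymbol\tau)$ and $\rho_T(\boldsymbol\sigma)$. A coordinatewise check gives

$$(\tau\vee\sigma)\big(\mathcal N\setminus(C\cup D)\big)+(\tau\wedge\sigma)\big(\mathcal N\setminus(C\cap D)\big)\le\tau(\mathcal N\setminus C)+\sigma(\mathcal N\setminus D).$$

Together with submodularity of the rank, this yields

$$\rho_T(\boldsymbol\tau\vee\boldsymbol\sigma)+\rho_T(\boldsymbol\tau\wedge\boldsymbol\sigma)\le\rho_T(\boldsymbol\tau)+\rho_T(\boldsymbol\sigma).$$

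(2) Let $S$ be the support. Since $\operatorname{rk}(C)\ge|C\cap S|$, each term in the minimum in (5) is at least $\sum_i\min(T,\tau_i)$. For $T\ge1$, equality holds at $C=\{i:\tau_i\ge T\}$. Now apply (6).

(3) Passing from $(T,\boldsymbol\tau)$ to $(T+1,\boldsymbol\tau+\mathbf 1_S)$ raises the term indexed by $C$ by $\operatorname{rk}(C)+|S\setminus C|\ge|S|$. Hence $\rho_{T+1}(\boldsymbol\tau+\mathbf 1_S)\ge|S|+\rho_T(\boldsymbol\tau)$. Multiply by $(1-\delta)^2\delta^T$ and sum over $T\ge0$, using $\rho_0=0$.

(4) For $C\subseteq\mathcal N\setminus\{i\}$, put

$$f_T(C)=T\operatorname{rk}(C)+\tau\big(\mathcal N\setminus(C+i)\big),\qquad f_T^+(C)=T\operatorname{rk}(C+i)+\tau\big(\mathcal N\setminus(C+i)\big).$$

Neither function depends on $\tau_i$, and both have finite minima. Splitting the minimum in (5) according to whether the set contains $i$ gives

$$\rho_T(\boldsymbol\tau)=\min f_T+\min\{\tau_i,c_T\},\qquad c_T=\min f_T^+-\min f_T\in\{0,1,\dots,T\}.$$

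We claim that $c_T\ge1$ implies $c_{T+1}\ge c_T+1$. Let $C$ minimize $f^+_{T+1}$ and let $D$ minimize $f_T$. Since $c_T\ge1$, we have $f_T^+(D)>f_T(D)$, so $i$ is outside the span of $D$. It is therefore outside the span of $C\cap D$, and

$$\operatorname{rk}(C+i)\ge\operatorname{rk}(C\cap D)+1.$$

Submodularity gives

$$\operatorname{rk}(C+i)+\operatorname{rk}(D)\ge\operatorname{rk}\big((C\cup D)+i\big)+\operatorname{rk}(C\cap D).$$

Add the first inequality to $T$ times the second. The terms in $\boldsymbol\tau$ are modular, so

$$f^+_{T+1}(C)+f_T(D)\ge f_T^+(C\cup D)+f_{T+1}(C\cap D)+1\ge\min f_T^++\min f_{T+1}+1.$$

This proves the claim.

Raising $\tau_i$ from $n$ to $n+1$ raises $g$ by

$$\Delta_n=(1-\delta)^2\sum_{T\ge1}\delta^{T-1}\mathbf 1\{c_T>n\}.$$

By the claim, $c_T>n$ implies $c_{T+1}>n+1$, so $\Delta_{n+1}\ge\delta\Delta_n$. The corresponding increment of $\eta$ is $(1-\delta)\delta^n$. Thus the slopes of $g$ against $\eta$ are nondecreasing. The endpoint $\tau_i=\infty$ follows by monotone convergence. ∎

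Given $\mathbf h$ and $\mathbf p$ with $0\le p_i\le\eta(h_i)$, define

$$F(\mathbf p;\mathbf h)=\mathbb Eg(\boldsymbol\tau),$$

where the $\tau_i$ are independent, equal to $h_i$ with probability $p_i/\eta(h_i)$, and zero otherwise. If $h_i=0$, take $\tau_i=0$. In all cases $\mathbb E\eta(\tau_i)=p_i$.

**Lemma 4.2 (All-or-Nothing Workloads).**

1. *$F$ is affine in each $p_i$. For $h_i\ge1$, its slope in $p_i$ is nonnegative and is nonincreasing in the other coordinates. The slope is one if $\{i\}\cup\{j:p_j>0\}$ is feasible.*
2. *If $\sigma_1,\dots,\sigma_N$ are independent workloads with $\sigma_i\le h_i$ and $\mathbb E\eta(\sigma_i)=p_i$, then $\mathbb Eg(\boldsymbol\sigma)\le F(\mathbf p;\mathbf h)$. In particular, $F$ is nondecreasing in $\mathbf h$.*

*Proof.* The slope in $p_i$ is

$$\mathbb E\big[g(h_i,\boldsymbol\tau_{-i})-g(0,\boldsymbol\tau_{-i})\big]/\eta(h_i),$$

so part 1 follows from Lemma 4.1(1) and (2).

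For part 2, replace the $\sigma_i$ by the $\tau_i$ one at a time. Each replacement moves $\eta(\sigma_i)$ to the endpoints of $[0,\eta(h_i)]$ and preserves its mean. By Lemma 4.1(4), the expectation cannot fall. This is the Edmundson–Madansky argument (Madansky 1959). ∎

### 4.3. The Parallel Whittle Integral and Bound

Write $\mathbf p(\mathbf x,m)=(p_i(x_i,m))_{i\in\mathcal N}$.

**Proposition 4.3 (The Parallel Whittle Integral).** *Suppose $\mathcal I$ is a matroid. For every state $\mathbf x$ and every lifetime $\mathbf h$ for $\mathbf x$,*

$$V(\mathbf x)\le\hat\Phi(\mathbf x,\mathbf h):=\int_0^\infty F\big(\mathbf p(\mathbf x,m);\mathbf h\big)\,dm.\tag{7}$$

Three special cases help to interpret the formula.

(i) With one rig, $g(\boldsymbol\tau)=\eta(\tau(\mathcal N))$ and $F=1-\prod_i(1-p_i)$. For every $\mathbf h$, (7) is then the bound of Brown and Smith.

(ii) With $k$ identical rigs and all $h_i=1$, the workloads in $F$ are deterministic. Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the positive parts of the clusters' best rewards. The integral equals $\sum_j\delta^{\lfloor(j-1)/k\rfloor}r_{(j)}$, which is attainable, so the bound is exact.

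(iii) If $\boldsymbol\tau$ is infinite on $C$ and zero elsewhere, then $g(\boldsymbol\tau)=\operatorname{rk}(C)$. With infinite lifetimes the integral therefore becomes

$$\hat\Phi_\infty(\mathbf x)=\int_0^\infty\mathbb E\operatorname{rk}\{i:W_i>m\}\,dm=\mathbb E\max_{S\in\mathcal I}\sum_{i\in S}W_i.\tag{8}$$

The second equality is the greedy algorithm for matroids. With $k$ identical rigs, (8) is the expected sum of the $k$ largest surrogate values. It depends on the clusters only through their curves, and Lemma 4.2(2) gives $\hat\Phi(\mathbf x,\mathbf h)\le\hat\Phi_\infty(\mathbf x)$.

*Proof.* Fix a feasible set $S$ and actions for its members, with expected rewards $r_i$ and next state $\tilde{\mathbf x}$. Then $\mathbf h'=\mathbf h-\mathbf 1_S$ is a lifetime for $\tilde{\mathbf x}$. We will show that

$$\hat\Phi(\mathbf x,\mathbf h)\ge\sum_{i\in S}r_i+\delta\,\mathbb E\hat\Phi(\tilde{\mathbf x},\mathbf h').\tag{9}$$

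Iterating (9) along any policy and using $\hat\Phi\ge0$ then proves (7).

Choose $B$ strictly above the Gittins index of every state of every cluster. Since $F(\mathbf 0;\cdot)=0$, the integrals in (9) may be stopped at $B$. For $m\in[0,B]$, put $p_i(m)=p_i(x_i,m)$, $\bar p_i(m)=\mathbb Ep_i(\tilde x_i,m)$, and

$$q_i(m)=\begin{cases}1-\delta+\delta\bar p_i(m),&i\in S,\\ p_i(m),&i\notin S.\end{cases}$$

These are nonincreasing, right-continuous step functions. Since $\bar p_i\le\eta(h_i')$, we have $q_i\le\eta(h_i)$.

*Step 1: one cluster.* For $i\in S$, equation (2) gives

$$\phi_i(x_i,m)-m\ge r_i-(1-\delta)m+\delta\,\mathbb E[\phi_i(\tilde x_i,m)-m].$$

By (4), this is equivalent to

$$\int_m^B\big(p_i(u)-q_i(u)\big)\,du\ge r_i-(1-\delta)B,\qquad 0\le m\le B.\tag{10}$$

*Step 2: replacing $\mathbf p$ by $\mathbf q$.* In $\int_0^BF(\mathbf p(m);\mathbf h)\,dm$, replace $p_i$ by $q_i$ for one $i\in S$ at a time. When it is the turn of $i$, let $Q(m)$ be the slope of $F$ in coordinate $i$. Each other coordinate is then $p_j(m)$ or $q_j(m)$, and so is nonincreasing in $m$.

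By Lemma 4.2(1), $Q$ is nonnegative, nondecreasing, and right-continuous. For $m$ near $B$, only coordinates in $S$ can be positive, so $Q(m)=1$. Thus $Q$ is the distribution function of a random variable $Y\in[0,B]$. By (10), the integral before the replacement minus the integral after it is

$$\int_0^BQ(m)\big(p_i(m)-q_i(m)\big)\,dm=\mathbb E\int_Y^B\big(p_i(u)-q_i(u)\big)\,du\ge r_i-(1-\delta)B.$$

Summing over $i\in S$,

$$\hat\Phi(\mathbf x,\mathbf h)\ge\sum_{i\in S}r_i-(1-\delta)|S|B+\int_0^BF(\mathbf q(m);\mathbf h)\,dm.\tag{11}$$

*Step 3: advancing one period.* Fix $m$, and let $\boldsymbol\tau'$ be the random workload that defines $F(\bar{\mathbf p}(m);\mathbf h')$. The vector $\boldsymbol\sigma=\boldsymbol\tau'+\mathbf 1_S$ has independent coordinates, with $\sigma_i\le h_i$ and $\mathbb E\eta(\sigma_i)=q_i(m)$. Lemmas 4.2(2) and 4.1(3) give

$$F(\mathbf q(m);\mathbf h)\ge\mathbb Eg(\boldsymbol\tau'+\mathbf 1_S)\ge(1-\delta)|S|+\delta F(\bar{\mathbf p}(m);\mathbf h').$$

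The transitions are independent and $F$ is affine in each coordinate. Hence

$$F(\bar{\mathbf p}(m);\mathbf h')=\mathbb EF\big(\mathbf p(\tilde{\mathbf x},m);\mathbf h'\big).$$

Integrating over $[0,B]$ and substituting into (11) gives (9). ∎

### 4.4. Comparison with the Lagrangian Relaxation

If the constraint is required to hold only in discounted expectation, we obtain the Lagrangian bound

$$L(\mathbf x)=\min_{\boldsymbol\lambda\ge0}\Big\{\max_{S\in\mathcal I}\lambda(S)+\sum_i\big(\phi_i(x_i,\lambda_i)-\lambda_i\big)\Big\}.\tag{12}$$

With $k\le N$ identical rigs and all $\lambda_i=M$, the expression in braces is the familiar $\sum_i\phi_i(x_i,M)-(N-k)M$.

**Proposition 4.4 (Ordering of the Bounds).** *For any matroid and any lifetime $\mathbf h$,*

$$V(\mathbf x)\le\hat\Phi(\mathbf x,\mathbf h)\le\hat\Phi_\infty(\mathbf x)\le L(\mathbf x).$$

*Proof.* Only the last inequality remains. For all $S$ and $\boldsymbol\lambda$, we have $W(S)\le\lambda(S)+\sum_i(W_i-\lambda_i)^+$. Maximize over $S$, take expectations, and use (4). ∎

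### 4.5. Why Matroids?

The last expression in (8) makes sense for any $\mathcal I$. It is the expected value of allocating the rigs once and for all to clusters with values $W_i$. Sharing rigs over time can be worth more than this, and matroids are exactly the constraints for which it never is.

**Proposition 4.5 (Only Matroids).** *Fix $\delta\in(0,1)$ and a downward-closed family $\mathcal I$ containing all singletons. The inequality $V\le\mathbb E\max_{S\in\mathcal I}W(S)$ holds for all finite clusters if and only if $\mathcal I$ is a matroid. Otherwise it fails for some deterministic clusters with no choice of actions.*

*Proof.* Sufficiency is Proposition 4.3. Suppose $\mathcal I$ is not a matroid. Choose a pair $(I,J)$ violating the exchange axiom with $|I\setminus J|$ as small as possible. Downward closure implies that there is some $c\in I\setminus J$.

By minimality, the axiom holds for $(I-c,J)$, so $I-c+a$ is feasible for some $a\in J\setminus I$. It also holds for $(I-c+a,J)$, so $J'=I-c+a+b$ is feasible for another $b\in J\setminus I$. By the choice of $(I,J)$, neither $I+a$ nor $I+b$ is feasible.

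Let each cluster in $I$ pay $1-\delta$ on every play, so that its surrogate value is 1. Let $a$ and $b$ pay $1-\delta$ on their first play and nothing afterward. Their surrogate values are 1 with probability $1-\delta$ and 0 otherwise. Give the remaining clusters no actions.

Working $J'$ once and then $I$ forever earns $|I|+1-\delta$. On the other hand, $\max_SW(S)$ is $|I|+1$ if $W_a=W_b=1$ and is $|I|$ otherwise. Its expectation is $|I|+(1-\delta)^2$, which is smaller. ∎

## 5. Heuristics and the Accuracy of the Bounds

We now fix the initial state and omit it from the notation.

### 5.1. A Ranking Heuristic

By (3) and linear programming duality, $L$ is the maximum of $\sum_iR_i$ subject to two conditions. Each $(R_i,y_i)$ is a mixture of the pairs $(R_\pi,y_\pi)$ of cluster $i$, and $\mathbf y$ is dominated by a mixture of indicators of feasible sets. Fix an optimal solution. The second condition implies

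$$y(C)\le\operatorname{rk}(C)\qquad\text{for all }C\subseteq\mathcal N.\tag{13}$$

Immediate retirement is available, so every $R_i\ge0$. Discard the clusters with $R_i=0$ and set $w_i=R_i/y_i$ for the others. The *ranking heuristic* proceeds as follows.

- Each cluster draws a policy from its mixture and a priority $b_i=w_i(1-e^{-U_i})$, where $U_i$ is uniform on $[0,1]$. All draws are independent and are made once.
- A cluster is *open* until its policy calls for retirement. In each period, the DM scans the open clusters by decreasing priority and adds each one that keeps the active set feasible. Active clusters follow their own policies.

**Proposition 5.1 (Performance of the Ranking Heuristic).** *Under any matroid constraint, the ranking heuristic earns at least $(1-1/e)L$. Once started, a cluster is worked without interruption until it retires.*

*Proof.* Sample in advance the path of each cluster under its own policy, and let $\tau_i$ be its length. The priorities are almost surely positive and distinct. Let $D_t$ and $S_t$ be the open and active sets in period $t\ge0$.

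A cluster $j\in D_t$ is active exactly when it lies outside the span of $\{l\in D_t:b_l>b_j\}$. So no cluster is affected by those of lower priority. Because $D_t$ only shrinks, a cluster that starts stays active until it retires.

Let $D_t^{-i}$ be the open set when the same samples are run without cluster $i$. We claim that $D_t^{-i}\subseteq D_t$. This holds at $t=0$. Suppose it holds for all $s<t$. If $j\ne i$ is active in period $s<t$ of the full run, then in period $s$ of the reduced run it is active or already retired. Thus, if $j$ has retired by $t$ in the full run, it has also done so in the reduced run. This proves the claim.

Define

$$\theta_i(t)=\sup\big\{z\ge0:\ i\text{ is in the span of }\{j\in D_t^{-i}:b_j>z\}\big\},$$

with $\sup\emptyset=0$. This sequence is nonincreasing in $t$ and is independent of the priority, policy, and path of cluster $i$.

Let $s_i=\min\{t:\theta_i(t)<b_i\}$, possibly infinite. Clusters with priority above $b_i$ behave identically in the two runs, so if $\tau_i\ge1$, cluster $i$ starts at $s_i$. The pair $(b_i,s_i)$ is independent of the policy and path of $i$. The value of the heuristic is therefore

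$$\sum_iR_i\,\mathbb E\delta^{s_i}=\sum_iy_i\,\mathbb E[b_i\delta^{s_i}]+\sum_iy_i\,\mathbb E[(w_i-b_i)\delta^{s_i}].\tag{14}$$

We have $y_i=\mathbb E\eta(\tau_i)$ and $\delta^{s_i}\eta(\tau_i)=(1-\delta)\sum_t\delta^t\mathbf 1\{i\in S_t\}$. So the first sum on the right of (14) is $(1-\delta)\sum_t\delta^t\,\mathbb E\,b(S_t)$.

If $\theta_i(t)>z$, the claim places $i$ in the span of $\{j\in D_t:b_j>z\}$. The greedy rule and (13), applied to this span, give

$$b(S_t)=\int_0^\infty\operatorname{rk}\{j\in D_t:b_j>z\}\,dz\ge\int_0^\infty\sum_iy_i\mathbf 1\{\theta_i(t)>z\}\,dz=\sum_iy_i\theta_i(t).$$

In the second sum in (14), write $\delta^{s_i}=(1-\delta)\sum_t\delta^t\mathbf 1\{b_i>\theta_i(t)\}$. Then (14) is at least

$$\sum_iy_i(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E\big[\theta_i(t)+(w_i-b_i)\mathbf 1\{b_i>\theta_i(t)\}\big].$$

Condition on $\theta_i(t)=\theta$. If $\theta\ge(1-1/e)w_i$, the bracket is at least $(1-1/e)w_i$. Otherwise $\theta=w_i(1-e^{-u})$ for some $u\in[0,1)$, and the conditional expectation of the bracket is

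$$\theta+\int_u^1w_ie^{-v}\,dv=(1-1/e)w_i.$$

Since $\sum_iy_iw_i=L$, the result follows. ∎

### 5.2. What the Curves Determine

We can now answer the opening question. Fix a matroid and the initial retirement curves $\phi_1,\dots,\phi_N$ of some problem. Let $\mathcal V$ be the set of optimal values of all problems with this matroid and these curves, allowing any finite clusters and any discount factor in $(0,1)$.

**Proposition 5.2 (The Range of Values).** *For every matroid and every such collection of curves,*

$$\sup\mathcal V=\hat\Phi_\infty\qquad\text{and}\qquad\inf\mathcal V\ge(1-1/e)\,\hat\Phi_\infty.$$

*No larger constant holds for all $k$ with $k$ identical rigs, even if the clusters offer no choice of actions.*

*Proof.* Propositions 4.4 and 5.1 place $\mathcal V$ in $[(1-1/e)\hat\Phi_\infty,\hat\Phi_\infty]$.

To approach the upper endpoint, let $G_i$ be the Gittins index of $\phi_i$. If $G_i=0$, give cluster $i$ no actions and set $Z_i=0$. Otherwise, $\phi_i'$ takes finitely many values on $[0,G_i)$, all below one. For $\delta$ close to one we can thus define a finitely supported $Z_i\in[0,G_i]$ by

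$$\mathbb P(Z_i\le m)=\phi_i'(m)/\delta,\qquad0\le m<G_i.$$

Take the $Z_i$ to be independent. The first play of cluster $i$ pays $(1-\delta)G_i$ and reveals $Z_i$. Each later play pays $(1-\delta)Z_i$. The retirement curve of this cluster is

$$\max\{m,\ (1-\delta)G_i+\delta\,\mathbb E\max(Z_i,m)\}.$$

The second term equals $G_i$ at $m=G_i$, with slope $\phi_i'$ to the left and $\delta$ to the right. So the curve is $\phi_i$.

The DM can spend $N$ periods revealing the $Z_i$ and then work the best feasible set forever. This earns at least $\delta^N\mathbb E\max_SZ(S)$. As $\delta\to1$, the law of $Z_i$ tends to that of $W_i$, and this quantity tends to $\hat\Phi_\infty$.

For the last assertion, take $k$ rigs, $\delta=1-1/n$, and $kn$ single-target clusters, each paying $1/n$. Then $V=k(1-\delta^n)$. Each $W_i$ is Bernoulli with mean $1/n$. Their sum $X$ has mean $k$ and variance at most $k$, so

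$$\hat\Phi_\infty=\mathbb E\min(k,X)=k-\tfrac12\mathbb E|X-k|\ge k-\tfrac12\sqrt k.$$

Thus $V/\hat\Phi_\infty\to1-1/e$ as $k,n\to\infty$. ∎

No valid upper bound that sees only the matroid and the curves can therefore improve on (8) for any input. Two problems with the same matroid and curves can differ in value by a factor approaching $e/(e-1)$, but never by more.

The construction also shows a gain over time-dependent multipliers. Take two rigs and Bernoulli $W_i$ with mean $2/N$. Revealing all the $Z_i$ and then working every successful cluster uses at most two rigs on average in each period. So the time-dependent Lagrangian bound tends to 2 as $\delta\to1$. Meanwhile $V$ tends to $\hat\Phi_\infty$, which approaches $2-4e^{-2}$ for large $N$. In this limit the relaxation overstates the value by about 37%, and (8) is exact.

### 5.3. Small Clusters

The worst case in Proposition 5.2 consists of short-lived clusters whose curves could also belong to long-lived ones. Lifetimes remove this ambiguity.

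A cluster satisfies the *Whittle condition* if each state with a positive Gittins index has one action that is optimal in (2) for all $m$ between zero and that index. When all clusters do, the index policy for one rig earns exactly the one-rig Whittle integral (Whittle 1980; Brown and Smith 2013, Proposition 4.3).

**Proposition 5.3 (Accuracy with Small Clusters).** *Suppose there are $k$ identical rigs, every cluster satisfies the Whittle condition, and $h_i\le H$ for all $i$, where $1\le H<\infty$. Assign the clusters to rigs independently and uniformly, and let each rig follow the index policy on its own clusters. This policy earns at least $\hat\Phi(\mathbf h)/\kappa$, where*

$$\frac1\kappa=\frac{1-\delta^H}{k(1-\delta^{H/k})}\ge\delta^{H/2}.$$

For $\delta=0.98$, two rigs, and at most six targets per cluster, the guarantee exceeds 97% for any number of clusters.

*Proof.* Averaging the one-rig integrals over the assignment shows that the policy earns

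$$\Lambda=k\int_0^\infty\Big(1-\prod_i\big(1-p_i(m)/k\big)\Big)\,dm.$$

By Lemma 4.2(2), we may raise all lifetimes to $H$. For real $n\ge0$, the left side of (6) interpolates $\eta$ linearly, and so is at most $1-\delta^n$ by concavity. Since $\rho_T(\boldsymbol\tau)\le k\min\{T,\tau(\mathcal N)/k\}$, it follows that

$$g(\boldsymbol\tau)\le k\big(1-\delta^{\tau(\mathcal N)/k}\big).$$

The workloads defining $F$ satisfy $\mathbb E\delta^{\tau_i/k}=1-\kappa p_i/k$. Hence

$$F\le k\Big(1-\prod_i(1-\kappa p_i/k)\Big)\le\kappa k\Big(1-\prod_i(1-p_i/k)\Big).$$

The last step holds because $\kappa\ge1$ and $s\mapsto1-\prod_i(1-sp_i/k)$ is concave on $[0,\kappa]$ and vanishes at zero. Integrating gives $\hat\Phi(\mathbf h)\le\kappa\Lambda$.

Finally, $1/\kappa=\frac1k\sum_{j=0}^{k-1}\delta^{jH/k}\ge\delta^{H/2}$ by the arithmetic–geometric mean inequality. ∎

The inequality $\hat\Phi(\mathbf h)\le\kappa\Lambda$ did not use the Whittle condition. So if the one-rig integral is within a factor $\gamma$ of the one-rig optimum on every subset of the clusters, then $\hat\Phi(\mathbf h)\le\kappa\gamma V$.

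### 5.4. Dependence and Several Rigs per Cluster

Two standard devices widen the scope of the upper bound for drilling problems. In these problems a cluster's state records its drilled targets and their outcomes, and a well's reward depends only on its target and outcome.

First, suppose the clusters are independent conditional on a finite random variable $\Theta$. Revealing $\Theta$ at the outset is an information relaxation (Brown et al. 2010). The optimal value is then at most the expectation of (7), computed under the conditional laws. In a finite Bayesian network, assign every node to a cluster and let $\Theta$ record the nodes that have a child in another cluster. Given $\Theta$, the joint law factors over the clusters.

Second, suppose there are $ab$ identical rigs, of which up to $b$ may work in one cluster. List a period's wells cluster by cluster and deal them cyclically into $b$ rounds. Each round has at most $a$ wells, all in different clusters. Run the rounds in uniformly random order, with discount factor $\beta=\delta^{1/b}$ per round. This multiplies each well's expected discounted reward by $(1-\delta)/(b(1-\beta))$. So the optimal value is at most $b(1-\beta)/(1-\delta)$ times the integral (7) for $a$ rigs and discount factor $\beta$.

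We do not claim the accuracy results of §§5.1–5.3 for these two extensions.

## 6. Numerical Results for the Example

In §2, each prospect has the curve $\phi(m)=\max\{m,R+(1-p)m\}$, where

$$R=50(\delta+\cdots+\delta^5),\qquad p=1-(\delta+\delta^6)/2.$$

The rig constraint binds only when all three workloads are present, and $g(6,6,6)=2\eta(9)$. Therefore

$$\hat\Phi(\mathbf h)=\frac Rp\Big[3p-\Big(\frac p{\eta(6)}\Big)^3\big(3\eta(6)-2\eta(9)\big)\Big].\tag{15}$$

The best Lagrangian bound with time-dependent multipliers is $R(2+\delta)$. Starting two prospects in period 0 and the third in period 1 earns this amount and is feasible on average in every period. Charging $(1-\delta)R$ per rig in period 0 alone gives the matching dual value.

**Table 1.** Values and bounds for the example, rounded to one decimal.

| | Formula | $\delta=0.98$ | $\delta=0.90$ |
|---|---|---|---|
| Policy of §2 | $R(2+\frac34\delta+\frac14\delta^6)$ | 695.9 | 517.4 |
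| Parallel Whittle integral, $h_i=6$ | (15) | 699.1 | 526.7 |
| Lagrangian, time-dependent multipliers | $R(2+\delta)$ | 701.5 | 534.4 |
| Parallel Whittle integral, $h_i=\infty$ | $R(3-p^2)$ | 705.1 | 537.9 |
| Lagrangian, constant multipliers | $3R$ | 706.2 | 552.8 |

The integral with lifetimes removes about 70% of the gap left by constant multipliers and more than 40% of the gap left by time-dependent ones.

## 7. Conclusions

For independent clusters under a matroid constraint, the retirement curves computed for one rig determine the value of parallel exploration to within a factor of $e/(e-1)$. The upper end of the range is exactly (8), and the number of targets in each cluster gives a sharper bound. Both bounds rest on the convexity of discounted workloads, and (8) can fail under any downward-closed constraint that lacks the exchange axiom.

Two questions remain open.

- For a fixed number of rigs, what is the smallest possible ratio $V/\hat\Phi_\infty$? Our constant is shown to be sharp only as $k\to\infty$.
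- Is there a comparable integral when a cluster's rewards or transitions depend on which rig works it?

## Appendix A. Computational Methods

The frontier algorithm of Brown and Smith (2013) supplies the breakpoints and slopes of the curves, and no further cluster problems need to be solved. The integrand in (7) is constant between consecutive breakpoints, so one evaluation of $F$ per interval suffices.

With $k$ identical rigs and infinite lifetimes, $F$ is the expectation of a sum of independent Bernoulli variables truncated at $k$. Convolution computes it in $O(Nk)$ operations.

With $k$ identical rigs and finite lifetimes, let $n=\sum_ih_i$. For each $T\le n$, the law of $\sum_i\min(\tau_i,T)$ takes $O(Nn)$ operations and gives $\mathbb E\rho_T$. For $T\ge n$ we have $\rho_T=\tau(\mathcal N)$, so the rest of (5) is a geometric series. One evaluation of $F$ thus takes $O(Nn^2)$ operations.

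For a general matroid, sampling the $W_i$ and running the greedy algorithm gives an unbiased estimate of (8).
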